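# On Oracle Tuning of Transductive Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine (TSVM) has been defended on the ground that, once tuned, it is never worse than SVM and gains when unlabeled data are informative. In that argument, tuning is done by an oracle that sees the generalization error. This article quantifies the oracle's own contribution, for global minimizers of linear TSVM with $n_l$ labeled and $n_u$ unlabeled instances in $\mathbb R^p$. Three results are proved.

First, take any positive Lipschitz density on a convex body in fixed dimension $p\ge2$, noise-free linear labels, and $n_u$ polynomially larger than $n_l$. Oracle tuning over an explicit grid of $G\to\infty$ values, with $G\le(\log n_l)^{3/2}/\log\log n_l$, yields error $O_p(n_l^{-1}G^{-1/p})$. On average over the true boundary, this order is optimal among all lists of $G$ classifiers, and no data-driven method beats $n_l^{-1}$.

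Second, if $n_l$ and $n_u/n_l$ diverge, there are high-dimensional examples where the tuned TSVM has error tending to $0$, while the tuned SVM and every data-driven method have average error at least $1/2-o(1)$. In both results the unlabeled data are uninformative.

Third, for $n_u\ge n_l$ and $n_l$ above an absolute constant, replacing the oracle by $n_v\ge n_l$ validation labels has minimax cost of exact order $\min\{1,(\min(p,n_u)/n_v)^{1/2}\}$.

## 1 Introduction

Semi-supervised learning is meant for problems in which inputs are plentiful and labels are few. Its methods have tuning parameters, and choosing them consumes labels too. A comparison made at the best tuning parameter therefore mixes what is learned from unlabeled data with what is learned in tuning.

TSVM (Vapnik, 1998; Joachims, 1999) is a case in point. Its rationale was questioned by Zhang and Oles (2000), and its implementation by Chapelle and Zien (2005). Wang, Shen and Pan (2007) identified tuning as the missing ingredient. They bounded the smallest excess error of TSVM over its tuning parameters, and minimized the test error in their experiments. They concluded that the tuned TSVM never loses to SVM, and that informativeness of the unlabeled data decides whether it wins. The natural way to improve their theory is to replace the oracle by a data-driven choice.

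In this article, we show that this improvement is impossible in general, because the oracle produces gains where the unlabeled data carry no information. For smooth input densities and noise-free labels, the minimizer of TSVM jumps around the set of boundaries consistent with the labels as the regularization varies. Each of a constant fraction of the grid points then acts as a fresh guess at the truth, and we obtain the exact order of the resulting gain. In the worst case, a single tuning parameter in $[1/2,2]$ can encode all the missing labels. Finally, we determine how many validation labels it takes to replace the oracle.

Several lines of work are related. Ben-David, Lu and Pál (2008), Krijthe and Loog (2018) and Göpfert et al. (2019) limit what data-driven methods can gain from unlabeled data. Such limits do not apply to an oracle. Oliver et al. (2018) showed empirically that semi-supervised comparisons rely on unrealistically large validation sets. Feng and Simon (2019) proved that validation is cheap when the fit is Lipschitz in the tuning parameters.

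Closest to our second and third results are the exponentially long solution paths of Carstensen (1983) and Gärtner, Jaggi and Maria (2012), and the pseudo-dimension lower bounds of Balcan and Sharma (2021) and Le, Nguyen and Nguyen (2026). The last of these encodes digits in a tuning parameter through a squared penalty, a device that our Lemma 2 realizes inside the TSVM cost. Those results count bends of a path or concern tuning across many tasks. Ours concern generalization from one independent sample, and hold against every procedure. Our first result needs no specially constructed input distribution, and we know of no earlier result of its kind. Its mechanism is akin to chaos of Gaussian extrema, cf. Chatterjee (2014).

Section 2 fixes notation. Section 3 states the results and illustrates them, and Section 4 summarizes. Proofs are in the appendices.

## 2 TSVM and tuning

We observe $(X_i,Y_i)_{i=1}^{n_l}$ from a distribution $P$ on $\mathbb R^p\times\{-1,1\}$, and $(X_j)_{j=n_l+1}^{n}$ from its marginal $P_X$, all independently, with $n=n_l+n_u$. For $f(x)=w^Tx+b$ and $C=(C_1,C_2)$, the cost of TSVM is

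$$s(f)=C_1\sum_{i=1}^{n_l}L(Y_if(X_i))+C_2\sum_{j=n_l+1}^{n}U(f(X_j))+\frac12\|w\|^2,\tag{1}$$

where $L(t)=(1-t)_+$ is the hinge loss and $U(t)=(1-|t|)_+$ is the hat function. Let $\hat f_C$ be a global minimizer of (1), with ties broken in any measurable way. SVM is the case $C_2=0$.

The generalization error is $GE(f)=P(Y\ne\mathrm{Sign}f(X))$, with $\mathrm{Sign}(0)=1$. The *tuned* TSVM has error $\inf_CGE(\hat f_C)$. When a linear rule has error zero, as in Theorems 1 and 2, this is the criterion of Wang, Shen and Pan (2007).

A *procedure* is any rule, possibly randomized, that builds a classifier from the training data and $n_v\ge0$ further labeled instances. It sees $N=n_l+n_v$ labels in all, and its output need not be linear. TSVM with any data-driven tuning is a procedure. All lower bounds below remain true if the procedure knows $P_X$.

Throughout, $a$ denotes a positive constant that may change from line to line.

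## 3 Statistical learning theory

### 3.1 Smooth input densities

**Assumption A.** (Distribution) The dimension $p\ge2$ and the distribution $P$ are fixed. The input density $q$ is positive and Lipschitz on a compact convex set $\Omega$, and zero elsewhere. Moreover $Y=\mathrm{Sign}f_t(X)$, where $f_t$ is affine and its zero set is a hyperplane meeting the interior of $\Omega$.

**Assumption B.** (Sample sizes and grid) As $n_l\to\infty$, we have $n_l^{1+\gamma}\le n_u\le n_l^{1/\gamma}$ for a fixed $0<\gamma\le1/2$. The grid is

$$\mathcal C_G=\{(n_u^2,\,n_u^{2j/G}):j=1,\dots,G\},$$

where $G\to\infty$ and $G\le(\log n_l)^{3/2}/\log\log n_l$.

**Theorem 1** *(i) Under Assumptions A and B,*

$$\min_{C\in\mathcal C_G}GE(\hat f_C)=O_p\big(n_l^{-1}G^{-1/p}\big).$$

*(ii) For each $q$ in Assumption A, there are a prior on the functions $f_t$ allowed there and a constant $a$ with the following property. For all sample sizes, all $G\ge1$ and $\epsilon>0$, and any $G$ procedures $\tilde f_1,\dots,\tilde f_G$ run on the same data,*

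$$P\Big(\min_{j\le G}GE(\tilde f_j)\le\epsilon N^{-1}G^{-1/p}\Big)\le a\epsilon^p,$$

*where the probability includes the draw of $f_t$.*

Part (ii) with $n_v=0$ shows that, under the prior, the rate in (i) is exact. Up to a constant, the TSVM fits are thus as useful to an oracle as any $G$ classifiers could be.

Part (ii) with $G=1$ shows that a procedure needs at least of order $n_lG^{1/p}$ labels to reproduce that rate. None of the gain reflects information in the unlabeled sample, which is independent of $f_t$ and of the labeled sample.

### 3.2 The worst case

Over a continuum of tuning parameters, the oracle can supply every missing label.

**Theorem 2** *Let $m,n_l,n_u\ge1$ and $0<\alpha\le1/6$. There are distributions $P_\sigma$, $\sigma\in\{-1,1\}^m$, with a common marginal on $\mathbb R^{m+1}$ and noise-free linear labels, such that the following hold.*

*(i) Under every $P_\sigma$, with probability at least $1-4e^{-\alpha n_l/1300}$, there is $c\in[1/2,2]$ for which $\hat f_{(c,c)}$ is unique and classifies all $n$ training inputs correctly. Moreover,*

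$$E\inf_{1/2\le c\le2}GE(\hat f_{(c,c)})\le e^{-n/(2m)}+4e^{-\alpha n_l/1300}.$$

*(ii) For uniformly random $\sigma$, every procedure satisfies*

$$E\,GE(\tilde f)\ge\tfrac12(1-3\alpha-N/m).$$

*(iii) For uniformly random $\sigma$, the tuned SVM satisfies*

$$E\inf_{C_1>0}GE(\hat f_{(C_1,0)})\ge\tfrac12(1-3\alpha-n_l/m)-3m^{-1/2}.$$

Taking $\alpha=n_l^{-1/2}$ and $m=\lfloor(Nn_u)^{1/2}\rfloor$ gives the next statement.

**Corollary 1** *If $n_l\to\infty$ and $N=o(n_u)$, there is a sequence of such families, of growing dimension, in which the expected error of the tuned TSVM tends to $0$ uniformly in $\sigma$. Averaged over $\sigma$, the expected errors of the tuned SVM and of every procedure are at least $1/2-o(1)$.*

**Remark:** The values of $c$ lie well inside the range $[10^{-3},10^3]$ searched by Wang, Shen and Pan (2007). By (iii), granting the same oracle to SVM does not make the comparison fair.

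### 3.3 The cost of removing the oracle

Now allow arbitrary label noise, and define the minimax regret

$$\mathcal R=\inf_{\tilde f}\sup_PE\Big(GE(\tilde f)-\inf_{C\in(0,\infty)^2}GE(\hat f_C)\Big)_+ .$$

Here $\tilde f$ ranges over procedures and $P$ over all distributions on $\mathbb R^p\times\{-1,1\}$.

**Theorem 3** *There are absolute constants $a$ and $n_0$ such that, for $p\ge2$, $n_u\ge n_l\ge n_0$ and $n_v\ge1$,*

$$\frac1a\min\Big\{1,\sqrt{\frac{\min(p,n)}{n_l+n_v}}\Big\}\le\mathcal R\le a\min\Big\{1,\sqrt{\frac{\min(p,n)}{n_v}}\Big\}.$$

*The upper bound is attained by minimizing the validation error over $C$.*

The bounds match when $n_v\ge n_l$. If also $n_u\ge p$, then tuning the two parameters of TSVM is, in the worst case, as hard as learning a halfspace in $\mathbb R^p$ from scratch.

### 3.4 Illustrative examples

Let $n_u=n_l^2$ and $n_v=0$.

**Case I: uniform inputs.** Let $X$ be uniform on $[-1,1]^2$. This is the uninformative example of Wang, Shen and Pan (2007), here without label flipping. With the largest grid allowed, Theorem 1 gives

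$$\inf_CGE(\hat f_C)=O_p\big(n_l^{-1}(\log n_l)^{-3/4}(\log\log n_l)^{1/2}\big)$$

for every line through the interior of the square. No procedure achieves $o_p(n_l^{-1})$ for all these lines.

**Case II: high dimension.** In Theorem 2, let $n_l\ge36$, $m=\lfloor n_l^{3/2}\rfloor$ and $\alpha=n_l^{-1/2}$. The tuned TSVM has expected error at most $5\exp(-n_l^{1/2}/1300)$. The tuned SVM and all procedures have average error at least $1/2-O(n_l^{-1/2})$.

## 4 Summary

This article separates the effect of oracle tuning from that of unlabeled data. The tuned TSVM can beat every data-driven method when unlabeled data are uninformative: by a logarithmic factor in smooth noise-free problems, and by the whole gap between perfect prediction and guessing in the worst case. A bound on $\inf_CGE(\hat f_C)$ is therefore not by itself evidence that unlabeled data help.

The results concern global minimizers in the linear case. They do not cover nonlinear kernels or the local solutions of difference convex programming, and they do not imply that any particular empirical gain is spurious. Extending Theorem 1 to noisy labels or finer grids remains open.

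## Appendix A: Proof of Theorem 1

Notation is local to each appendix. The published results used here are collected in Lemma 1, after the proof.

**Part (i).** Fix $0<\epsilon<1$ and let $n_l$ be large. Constants may depend on $P$, $\gamma$ and $\epsilon$. Put $\ell=\log n_l$, and write $A\preceq B$ if $A\le\ell^aB$.

Rigid motions of the inputs preserve (1). So we may write $x=(u,v)\in\mathbb R^{p-1}\times\mathbb R$, with $f_t(x)=v$ and the origin interior to $\Omega$. For $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^{p-1}$ and $h>0$, define

$$f_{\theta,h}(x)=(v-\theta^T\bar u)/h,\qquad\bar u=(1,u).$$

**Step 1. (Labeled sample)** There is a constant $K$ such that, with probability at least $1-\epsilon$:

- (L1) no labeled input has $|v|\le1/(Kn_l)$;
- (L2) every affine $f$ with $Y_if(X_i)>0$ for all $i\le n_l$ equals some $f_{\theta,h}$ with $\theta\in\Theta=[-K/n_l,K/n_l]^p$.

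A union bound gives (L1). For (L2), fix $p$ small balls $B_i$ near the origin of $\mathbb R^{p-1}$ such that points chosen one from each are uniformly affinely independent. For a large constant $K'$, with probability at least $1-\epsilon/3$, each of the sets $B_i\times(0,K'/n_l]$ and $B_i\times[-K'/n_l,0)$ contains a labeled input. Then $f$ vanishes somewhere in each $B_i\times[-K'/n_l,K'/n_l]$, so its zero set is $v=\theta^T\bar u$ with $\theta=O(K'/n_l)$. With probability tending to one, some labeled input has $v$ above a fixed positive constant, and this forces $h>0$.

**Step 2. (Reduction to a random field)** Let $q_0=\int q(u,0)\,du$. By convexity, the sections $\Omega_v=\{u:(u,v)\in\Omega\}$ satisfy $(1-a|v|)\Omega_0\subset\Omega_v\subset(1+a|v|)\Omega_0$ for small $|v|$. With the Lipschitz condition, this gives

$$\int\sup_{|v|\le a/n_l}|q(u,v)-q(u,0)|\,du=O(1/n_l).\tag{2}$$

To each grid value of $C_2$, attach $h=(n_uq_0C_2)^{-1/3}$ and $\nu=n_uq_0h$. Along the grid, $\log\nu$ decreases from $(2/3-o(1))\log n_u$ to $O(1)$, in equal steps of size between $2\ell/(3G)$ and $2\ell/(3\gamma G)$.

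Keep the grid values with $n_l^{\gamma/3}\le\nu\le n_l^{2\gamma/3}$, and index them so that $h_1<\dots<h_{k_0}$. Then

$$\gamma^2G/3\le k_0\le G,\qquad 1/n_u\le h_k\le a\,n_l^{-1-\gamma/3}.$$

Let $H(\theta,h)=\sum_{j>n_l}U(f_{\theta,h}(X_j))$ and $\bar H=H-EH$. With probability tending to one, for all $k$, all $\theta,\vartheta\in\Theta$ and all $h,h'\in[h_k/2,2h_k]$,

$$|\bar H(\theta,h)|\le a\sqrt{\nu_k\ell},\qquad|\bar H(\theta,h)-\bar H(\vartheta,h')|\le a\sqrt{\nu_k\ell}\,\frac{\|\theta-\vartheta\|+|h-h'|}{h_k}+1.\tag{3}$$

Indeed, before centering, the summands are nonzero with probability $O(h_k)$. They are bounded by $1$ and by $a(\|\theta-\vartheta\|+|h-h'|)/h_k$, respectively. Bernstein's inequality and a union bound give (3) on a net of mesh $n_u^{-3}$, whose size is polynomial in $n_l$. Rounding to this net changes $\bar H$ by $o(1)$.

At the $k$th retained value, the cost (1) without its labeled term is

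$$T_k(\theta,h)=\frac{H(\theta,h)}{\nu_kh_k^2}+\frac{1+\|\theta'\|^2}{2h^2}.$$

By (2) and $\int U=1$, uniformly over $\theta\in\Theta$ and $\rho\in[1/2,2]$,

$$h_k^2T_k(\theta,\rho h_k)=\rho+\frac1{2\rho^2}+\frac{\bar H(\theta,\rho h_k)}{\nu_k}+O(1/n_l).$$

On this interval, $\rho+1/(2\rho^2)\ge3/2+(\rho-1)^2/11$. Outside it, the left side is at least $2-o(1)$: use the penalty for $\rho<1/2$, and monotonicity of $H$ in $h$ for $\rho>2$. By (3) and completing the square, optimizing over $\rho$ improves on $\rho=1$ by only $O(\ell/\nu_k)$.

Put $Z_k(\theta)=-\bar H(\theta,h_k)/\sqrt{2\nu_k/3}$. Uniformly in $k$ and $\theta\in\Theta$, both $h_k^2T_k(\theta,h_k)$ and $h_k^2\inf_{h>0}T_k(\theta,h)$ therefore equal

$$\frac32-\sqrt{\frac2{3\nu_k}}\,\big(Z_k(\theta)+o(\ell^{-5})\big).\tag{4}$$

**Step 3. (Gaussian field)** Let $W_k(\theta)$ be jointly centered Gaussian, with the covariance of $W_k(\theta)$ and $W_{k'}(\vartheta)$ given by the inner product

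$$r=\frac3{2q_0\sqrt{h_kh_{k'}}}\iint q(u,0)\,U(f_{\theta,h_k})\,U(f_{\vartheta,h_{k'}})\,dv\,du.$$

This field is stationary in $\theta$, has unit variance, and has $r\ge0$. By (2), the covariances of $Z$ and $W$ differ by $O(1/n_l)$.

For $k\le k'$ and $\tau=(h_k/h_{k'})^{1/2}$,

$$r\le a\tau\min\{1,h_{k'}/\|\theta-\vartheta\|\},\qquad r\le1-(1-\tau)^2.\tag{5}$$

For the first bound, the integral over $v$ is at most $h_k$, and it vanishes unless $|(\theta-\vartheta)^T\bar u|\le2h_{k'}$. This confines $u\in\Omega_0$ to a set of volume at most $ah_{k'}/\|\theta-\vartheta\|$.

For the second, $U$ is symmetric and unimodal, so the integral over $v$ is largest at zero shift, where it equals $h_k(1-\tau^2/3)$. Hence $r\le(3\tau-\tau^3)/2\le1-(1-\tau)^2$.

**Step 4. (Favorable events)** Let $m$ be the largest odd integer with $M=m^p\le\epsilon k_0$. Then $m\asymp G^{1/p}\to\infty$ and $M\le\ell^{3/2}$. Divide $\Theta$ into $M$ congruent cubes. Call the cube containing $0$ *central*, and those not touching it *far*.

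At scale $k$, subdivide every cube into equal subcubes of side between $h_k\ell^{-6}/2$ and $h_k\ell^{-6}$, and call their centers lattice points. With $D_k=(n_lh_k)^{-p}$, the number of lattice points is $\preceq D_k$, and $\log D_k\asymp\ell$. Maxima below are over lattice points.

Define $z_k$ by $P(\max_{\rm central}W_k>z_k)=1/M$, and let

$$A_k=\Big\{\max_{\rm central}Z_k>z_k+\ell^{-5},\ \ \max_{\rm far}Z_k\le z_k\Big\}.$$

Suppose that (L1), (L2), (3) and $A_k$ hold, and let $\theta^\circ$ attain the central maximum. By (3), $Z_k\le z_k+O(\ell^{-11/2})$ throughout the far cubes. By (4), $T_k(\theta^\circ,h_k)<T_k(\theta,h)$ for every $\theta$ in a far cube and every $h>0$.

Both $\theta^\circ$ and $h_k$ are $o(1/n_l)$, so (L1) shows that $f_{\theta^\circ,h_k}$ has zero hinge loss. Its cost is thus $T_k(\theta^\circ,h_k)\le2h_k^{-2}<n_u^2=C_1$. Consequently, every minimizer of (1) has each hinge loss below $1$. By (L2), it is some $f_{\theta,h}$ with $\theta\in\Theta$. Its cost is at least $T_k(\theta,h)$, so $\theta$ is in no far cube. Hence

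$$GE(\hat f_C)\le a\|\theta\|\le a/(mn_l).$$

It remains to prove that some $A_k$ occurs with probability at least $1-6\epsilon-o(1)$.

**Step 5. (Thresholds)** The central cube contains $D'$ lattice points at mutual distances at least $\ell h_k$, where $D_k\preceq D'\preceq D_k$. By (5), their correlations are at most $r_*=a/\ell$. By Lemma 1(e), the maximum of $W_k$ over them stochastically dominates

$$\sqrt{1-r_*}\,\max_{1\le i\le D'}\xi_i+\sqrt{r_*}\,\xi_0,$$

with independent standard normal $\xi_i$. If $P(\xi_1>z')=1/D'$, this variable exceeds $\sqrt{1-r_*}\,z'$ with probability at least $(1-e^{-1})/2>1/M$. Thus $z_k\ge\sqrt{1-r_*}\,z'$. Since $z'^2=2\log D'-O(\log\ell)$, we obtain

$$z_k>0,\qquad e^{-z_k^2/2}\preceq1/D_k.\tag{6}$$

Stationarity, $r\ge0$ and Lemma 1(e) give $P(\max_{\rm far}W_k\le z_k)\ge(1-1/M)^M\ge1/4$. With Lemma 1(c),

$$\pi_k:=P\big(\max_{\rm central}W_k>z_k+\ell^{-5}\big)\,P\big(\max_{\rm far}W_k\le z_k\big)\ge\frac{1/M-O(\ell^{-9/2})}4\ge\frac1{5M}.$$

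**Step 6. (Near independence)** We claim that, uniformly in $k\ne k'$,

$$P(A_k)=\pi_k+O(\ell^{-4}),\qquad P(A_k\cap A_{k'})=\pi_k\pi_{k'}+O(\ell^{-4}).\tag{7}$$

Each probability is a signed sum of at most four orthant probabilities, in dimension polynomial in $n_l$. Apply Lemma 1(a) with $B^2=a/h_1$, so that $B^2/n_u=O(n_l^{-\gamma/3})$, and then Lemma 1(b). This replaces $Z$ by $W$, at a cost bounded by a negative power of $n_l$.

Next use Lemma 1(d) to make the central and far groups at the two scales mutually independent. Consider two points in different groups, with scales $i\le j$ and correlation $r$. By (6), they contribute $\preceq r(D_iD_j)^{-1/(1+r)}$ to the error. Choose a constant $r_0>0$ such that $(D_iD_j)^{r_0}\le D_j^{1/(2p)}$ for all $i,j$.

*Pairs with $r\le r_0$.* The two lattices have $\preceq D_iD_j$ pairs. By (5), the average of $r$ over all these pairs is $O(n_lh_j)=O(D_j^{-1/p})$. Since $1/(1+r)\ge1-r_0$, the total contribution is $\preceq D_j^{-1/(2p)}$.

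*Pairs with $r>r_0$.* By (5), $h_j\le ah_i$ and the points are within distance $ah_j$. The central and far cubes are much further apart than this, so $i\ne j$. There are $\preceq D_i$ such pairs, and $D_i\asymp D_j$. The grid spacing gives $\tau\le e^{-\ell/(3G)}$. By (5) and Assumption B, $1-r\ge(\log\ell)^2/(10\ell)$. As $2/(1+r)\ge1+(1-r)/2$, the total contribution is

$$\preceq D_i^{-(\log\ell)^2/(20\ell)}\le e^{-(\log\ell)^2/a}.$$

Both totals are smaller than every power of $1/\ell$, which proves (7).

Finally, the sum $\sum_kI(A_k)$ has mean $\mu\ge k_0/(6M)$ and variance at most $\mu+O(k_0^2\ell^{-4})$. By Chebyshev's inequality, it vanishes with probability at most $6M/k_0+O(M^2\ell^{-4})\le6\epsilon+o(1)$. This proves (i).

**Part (ii).** This is a packing argument, cf. Long (1995). In the coordinates above, let $f_t=f_{\theta,1}$, with $\theta$ uniform on a small fixed cube around $0$. Integrating over a cylinder contained in $\Omega$ shows that the classifiers with parameters $\theta$ and $\vartheta$ disagree with probability at least $\|\theta-\vartheta\|/a$. So, for any fixed classifier, the set of $\theta$ at which its error is at most $\eta$ has diameter at most $2a\eta$, and prior mass $O(\eta^p)$.

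Condition on all inputs and on the procedures' randomness, which are independent of $\theta$. The $N$ labeled inputs cut the parameter space by $N$ hyperplanes into at most $(N+1)^p$ cells, and the labels are constant on each cell. Apart from a null set of $\theta$, at most $G(N+1)^p$ classifiers can thus be output. A union bound with $\eta=\epsilon N^{-1}G^{-1/p}$ completes the proof. ∎

**Lemma 1** *Let $\xi,\eta$ be centered Gaussian vectors in $\mathbb R^d$, $d\ge3$, with covariance matrices $\Sigma,\Sigma'$ and all variances in $[1/2,2]$. Inequalities between vectors are coordinatewise. For an absolute constant $a$ and all $y\in\mathbb R^d$, the following hold.*

*(a) If $V_1,\dots,V_n$, $n\ge4$, are i.i.d. and centered, with covariance $\Sigma$ and coordinates bounded in absolute value by $B\ge1$, then*

$$\Big|P\Big(n^{-1/2}\sum_iV_i\le y\Big)-P(\xi\le y)\Big|\le a\big(B^2\log^7(dn)/n\big)^{1/6}.$$

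*(b) $|P(\xi\le y)-P(\eta\le y)|\le a\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|^{1/2}\log d$.*

*(c) $P(\xi\le y+\delta\mathbf 1)-P(\xi\le y)\le a\delta\sqrt{\log d}$ for $\delta>0$.*

*(d) If all variances are $1$ and $\rho_{ij}=\max(|\Sigma_{ij}|,|\Sigma'_{ij}|)$, then*

$$|P(\xi\le y)-P(\eta\le y)|\le\frac14\sum_{i<j}|\Sigma_{ij}-\Sigma'_{ij}|\exp\Big(-\frac{y_i^2+y_j^2}{2(1+\rho_{ij})}\Big).$$

*(e) If all variances are $1$ and $\Sigma\ge\Sigma'$ entrywise, then $P(\xi\le y)\ge P(\eta\le y)$.*

Parts (a) and (c) are the central limit theorem for hyperrectangles and Nazarov's inequality in Chernozhukov, Chetverikov and Kato (2017). Part (b) is the Gaussian comparison inequality of Chernozhukov et al. (2022). Part (d) is due to Li and Shao (2002), and (e) to Slepian (1962).

## Appendix B: Proof of Theorem 2

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and let $R\ge10\sqrt m$. Define

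$$\beta=\frac1{200}\sum_{j=1}^m2^{-j}e_j,\qquad g=e_0+\beta,\qquad z=\frac g2-20\beta,\qquad x_j=Re_j\quad(1\le j\le m).\tag{8}$$

The points $\pm g$ will hold the intercept at zero, and the weight placed on $z$ will select the signs at the $x_j$. Lemma 2 below makes this precise.

Put $K=\alpha n_l/100$ and $R=10\sqrt{m+K}$. Give mass $\pi=(1-3\alpha)/m$ to each $x_j$ and mass $K/n$ to $z$. Split the rest equally between $\pm g$, so that each has mass at least $\alpha$. Label $g,z,-g,x_j$ by $1,1,-1,\sigma_j$. These labels are linear, being those of $f_\sigma$ in Lemma 2 with $V=\{1,\dots,m\}$.

To obtain $P_\sigma$, multiply all inputs by $(20K)^{-1/2}$. Minimizing (1) with $C=(c,c)$ is then equivalent to minimizing it on the unscaled points with $C_1=C_2=c/(20K)$.

**Part (i).** By Chernoff's bounds, with probability at least $1-4e^{-K/13}$, each of $\pm g$ occurs at least $80K$ times in the labeled sample, and the number $N_z$ of copies of $z$ among all $n$ inputs lies in $[0.6K,1.5K]$.

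On this event, take $c=\lambda K/N_z$, with $\lambda$ as in Lemma 2. Then $c\in[1/2,2]$, and the conditions of the lemma hold. The unique minimizer is $f_\sigma$, which can err only at those $x_j$ absent from the sample. Their expected mass is $m\pi(1-\pi)^n\le e^{-n/(2m)}$.

**Part (ii).** If $x_j$ is not among the $N$ labeled inputs, then $\sigma_j$ is a fair sign given the data. The expected error is therefore at least $m\pi(1-\pi)^N/2\ge(1-3\alpha-N/m)/2$.

**Part (iii).** The weight vector of SVM lies in the span of the labeled inputs. Let $J$ be the set of $j$ for which $x_j$ is not a labeled input. By (8), the fitted values on $J$ have the form $b+c'2^{-j}$, so their signs change at most once as $j$ increases.

The inner product of such a sign vector with $(\sigma_j)_{j\in J}$ is at most three times the largest absolute partial sum of these $\sigma_j$. By Doob's inequality, that bound has expectation at most $6\sqrt m$. The expected error of the tuned SVM is thus at least $\pi(E|J|-6\sqrt m)/2$, where $E|J|=m(1-\pi)^{n_l}$. This gives (iii). ∎

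**Lemma 2** *Consider a sample from $\{\pm g,z,x_1,\dots,x_m\}$ in which labeled copies of $g,z,-g,x_j$ carry the labels $1,1,-1,\sigma_j$. Give labeled copies weight $C_1$ and unlabeled copies weight $C_2$. Let $V$ be the set of $j$ for which $x_j$ occurs, and put*

$$S_\sigma=\sum_{j\in V}\frac{\beta_j\sigma_j}R,\quad\lambda=1-S_\sigma,\quad w_\sigma=\lambda e_0+\sum_{j\in V}\frac{\sigma_j}Re_j,\quad f_\sigma(x)=w_\sigma^Tx.$$

*Assume that:*

- *the labeled copies of each of $\pm g$ have total weight at least $2$;*
- *$\min(C_1,C_2)\ge2/R^2$;*
- *the copies of $z$ have total weight $t=\lambda/20$.*

*Then $s(f_\sigma)\le0.54$. For every $f(x)=w^Tx+b$ with $s(f)\le0.6$, the difference $\Delta=s(f)-s(f_\sigma)$ satisfies*

$$\Delta\ge0,\qquad|b|\le2\Delta,\qquad\|w-w_\sigma\|\le\Lambda\sqrt\Delta,\quad\text{where }\Lambda=60R^22^m.$$

*In particular, $f_\sigma$ is the unique minimizer of (1).*

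**Proof:** We have $|S_\sigma|\le1/2000$, $f_\sigma(\pm g)=\pm1$, $f_\sigma(x_j)=\sigma_j$ for $j\in V$, and $f_\sigma(z)=1/2-20S_\sigma\in[0.49,0.51]$. Thus $s(f_\sigma)\le\lambda^2/2+m/(2R^2)+0.51t\le0.54$.

Let $s(f)\le0.6$, and put $v=w^Tg$, $S=w^T\beta$ and $d=v-1-|b|$. From $\|w\|^2\le1.2$, we get $|v|\le1.1$ and $20|S|\le0.11$. The labeled copies of $\pm g$ cost at least $2L(v-|b|)=2(-d)_+$, so $v-|b|\ge0.7$. Hence

$$f(z)=b+v/2-20S\ge0.7-0.55-0.11>0,$$

and the copies of $z$ cost at least $t(1-f(z))$.

Now $w_0-\lambda=(v-1)-(S-S_\sigma)$ and $20t=\lambda$. The terms linear in $S-S_\sigma$ therefore cancel in

$$t\big(f_\sigma(z)-f(z)\big)+\tfrac12(w_0^2-\lambda^2)=0.975\lambda(v-1)-tb+\tfrac12(w_0-\lambda)^2.$$

For $j\in V$, let $\zeta_j=f(x_j)=b+Rw_j$. A copy of $x_j$, labeled or not, costs at least $2R^{-2}U(\zeta_j)$. Also $R^2w_j^2\ge2|\zeta_j|-2|b|-1$. So the loss at $x_j$ plus $w_j^2/2$ is at least

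$$R^{-2}\Big(\tfrac12+\big||\zeta_j|-1\big|-|b|\Big),$$

whereas for $f_\sigma$ it equals $R^{-2}/2$. Add these bounds, using $v-1=d+|b|$, $t\le0.051$ and $m/R^2\le0.01$:

$$\Delta\ge0.9(|b|+|d|)+\tfrac12(w_0-\lambda)^2+R^{-2}\sum_{j\in V}\big||\zeta_j|-1\big|+\tfrac12\sum_{j\ge1,\,j\notin V}w_j^2.\tag{9}$$

This proves the first two claims.

For the third, let $w'=\sum_{j\in V}\mathrm{Sign}(\zeta_j)e_j/R$. Since $\Delta\le1$ and $R\ge10$, (9) yields

$$\|w-w_0e_0-w'\|\le R\Delta+\sqrt m\,|b|/R+\sqrt{2\Delta}\le1.2R\sqrt\Delta,$$

and hence

$$|\beta^Tw'-S_\sigma|\le|v-1|+|w_0-\lambda|+0.006R\sqrt\Delta\le0.26R\sqrt\Delta.$$

If $\mathrm{Sign}(\zeta_j)=\sigma_j$ for all $j\in V$, then $\|w-w_\sigma\|\le(1.2R+\sqrt2)\sqrt\Delta$. Otherwise, considering the first index of disagreement gives $|\beta^Tw'-S_\sigma|\ge2^{-m}/(100R)$. Then $\sqrt\Delta\ge2^{-m}/(26R^2)$, and $\|w-w_\sigma\|\le2.2\le\Lambda\sqrt\Delta$. ∎

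## Appendix C: Proof of Theorem 3

**Upper bound.** The weight vector of every $\hat f_C$ lies in the span of the training inputs. Given the training sample, these classifiers thus form a class of VC dimension at most $\min(p,n)+1$. Empirical risk minimization over a class of VC dimension $d$, with $n_v$ independent instances, has expected excess error at most $a\sqrt{d/n_v}$ (Boucheron, Bousquet and Lugosi, 2005). The regret is also at most $1$.

**Lower bound.** We use Assouad's method. Take the points (8) with $m=\min(p-1,n)$ and $R=10\sqrt n$, padded with zero coordinates if necessary. Add the points $\xi e_1,\dots,\xi e_m$, where $\xi=1/(10R\Lambda^2)$. Let $\sigma$ be uniform on $\{-1,1\}^m$, and put $\delta=\min(1,\sqrt{m/N})/200$. The distribution is as follows.

| Point | Mass | Mean of the label |
|---|---|---|
| $x_j$ | $1/(10n)$ | $0$ |
| $\xi e_j$ | $1/(1000m)$ | $\delta\sigma_j$ |
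| $z$ | $1/400$ | $1$ |
| $\pm g$ | half the remainder each, at least $0.44$ | $\pm1$ |

Let $\mathcal E$ be the event that, in both training samples, the frequencies of $g$, $-g$, $z$ and the set $\{\xi e_1,\dots,\xi e_m\}$ are within ten percent of their masses. If $n_0$ is large, $P(\mathcal E)\ge0.995$.

Call $j$ *free* if $x_j$ occurs in the unlabeled training sample but not in the labeled one. As $n_l\le n/2\le n_u$, this has probability at least $0.95(1-e^{-0.05})>0.046$. So $P(\mathcal E,\ j\text{ free})\ge0.04$.

*The oracle's choice.* Work on $\mathcal E$. Delete all copies of the points $\xi e_j$. Then delete pairs of oppositely labeled copies of each $x_j$ until no such pair remains. Let $s_0$ be the cost of the remaining sample, and $s_1$ the weighted loss of the copies of the $\xi e_j$.

Define $\sigma_j^\circ$ to be $\sigma_j$ if $j$ is free, the remaining label of $x_j$ if there is one, and $1$ otherwise. Let $f^\circ=f_{\sigma^\circ}$ and $\lambda$ be as in Lemma 2 for the remaining sample. Take $C=(c/n_l,c/n_u)$, with $c$ chosen so that $z$ has total weight $\lambda/20$. Then $9\le c\le11.2$, Lemma 2 applies to $s_0$, and the total weight in $s_1$ is at most $0.025$.

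Each deleted pair costs at least $2C_1$, with equality at $f^\circ$. Therefore

$$s_0(\hat f_C)+s_1(\hat f_C)\le s_0(f^\circ)+s_1(f^\circ)<0.6.$$

Write $\hat f_C(x)=w^Tx+b$ and $\Delta=s_0(\hat f_C)-s_0(f^\circ)$. The losses are 1-Lipschitz, so Lemma 2 gives

$$\Delta\le0.025\big(|b|+\xi\|w-w_{\sigma^\circ}\|\big)\le0.05\Delta+0.025\,\xi\Lambda\sqrt\Delta.$$

Thus $\sqrt\Delta\le\xi\Lambda$, and $|\hat f_C(\xi e_j)-f^\circ(\xi e_j)|\le3\xi^2\Lambda^2<\xi/R$. It follows that $\mathrm{Sign}\hat f_C(\xi e_j)=\sigma_j$ for every free $j$. Likewise $|\hat f_C-f^\circ|\le0.02$ at $\pm g$ and $z$, so these points are classified correctly.

*Comparison with a procedure.* Let $\hat\phi_j$ and $\tilde\phi_j$ be the predictions of $\hat f_C$ and $\tilde f$ at $\xi e_j$. Predictions at the $x_j$ do not affect the error. So, on $\mathcal E$,

$$GE(\tilde f)-GE(\hat f_C)\ge\frac\delta{2000m}\sum_{j=1}^m\sigma_j(\hat\phi_j-\tilde\phi_j).$$

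Condition on all inputs, which determine $\mathcal E$ and the free indices. Let $N_j$ be the number of labels observed at $\xi e_j$. The two values of $\sigma_j$ give laws for these labels with Kullback–Leibler divergence at most $3N_j\delta^2$.

By Pinsker's inequality, for any sign $\phi$ computed from the data and $(\sigma_i)_{i\ne j}$, the conditional mean of $\sigma_j\phi$ is at most $2\delta\sqrt{N_j}$ in absolute value. This applies to every $\tilde\phi_j$, and to $\hat\phi_j$ when $j$ is not free. Since $E\sqrt{N_j}\le\sqrt{N/m}$,

$$\mathcal R\ge\frac\delta{2000}\Big(0.04-4\delta\sqrt{N/m}\Big)\ge10^{-5}\delta.$$

The lower bound follows because $m\ge\min(p,n)/2$. ∎

## References

[1] Balcan, M.-F., and Sharma, D. (2021). Data driven semi-supervised learning. *NeurIPS 2021*.

[2] Ben-David, S., Lu, T., and Pál, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT 2008*.

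[3] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323-375.

[4] Carstensen, P. (1983). Complexity of some parametric integer and network programming problems. *Math. Programming*, **26**, 64-75.

[5] Chapelle, O., and Zien, A. (2005). Semi-supervised classification by low density separation. *AISTATS 2005*, 57-64.

[6] Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

[7] Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45**, 2309-2352.

[8] Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.*, **50**, 2562-2586.

[9] Feng, J., and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

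[10] Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, **3**, 168-195.

[11] Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT 2019*.

[12] Joachims, T. (1999). Transductive inference for text classification using support vector machines. *ICML 1999*.

[13] Krijthe, J., and Loog, M. (2018). The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. *NeurIPS 2018*.

[14] Le, T. Q., Nguyen, A. T., and Nguyen, V. A. (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. *ICML 2026*. arXiv:2602.02406.

[15] Li, W. V., and Shao, Q.-M. (2002). A normal comparison inequality and its applications. *Probab. Theory Related Fields*, **122**, 494-508.

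[16] Long, P. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, **6**, 1556-1559.

[17] Oliver, A., Odena, A., Raffel, C., Cubuk, E., and Goodfellow, I. (2018). Realistic evaluation of deep semi-supervised learning algorithms. *NeurIPS 2018*.

[18] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, **41**, 463-501.

[19] Vapnik, V. (1998). *Statistical Learning Theory*. Wiley, New York.

[20] Wang, J., Shen, X., and Pan, W. (2007). On transductive support vector machines. *Contemp. Math.*, **443**, 7-19.

[21] Zhang, T., and Oles, F. (2000). A probability analysis on the value of unlabeled data for classification problems. *ICML 2000*.
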